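\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\sign}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Prying Pedestrian Surveillance-Evasion: A Short Proof and a Correction for Speed Ratios above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the prying pedestrian game of Braun, Molloy and Shames, an agile pursuer tries to keep a faster, turn-limited evader within a fixed range for as long as possible.
We give a short, self-contained solution of this game in feedback strategies, for every surveillance radius and every speed ratio $0<\mu<1$.
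All turning trajectories come from one formula, and their optimality is verified directly, without adjoint equations, an auxiliary game or a numerical step.
We recover the two known families of trajectories that end on the usable part and behind the evader, and prove that they make up the whole solution exactly when $\mu\le 1/2$.
For $\mu>1/2$, we show that the third family in the original solution is not optimal.
We replace it by trajectories that merge tangentially into a focal line ahead of the evader.
\end{abstract}

\section{Introduction}

Contests between a turn-limited vehicle and an agile opponent are basic models in guidance, from the homicidal chauffeur game \cite{Isaacs,Merz} to the suicidal pedestrian game \cite{Exarchos}.
They are usually solved by integrating necessary conditions backward in time and joining the resulting trajectories along singular lines.
Each family of trajectories then needs its own derivation, and a further argument is needed to show that the assembled picture is optimal.

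Surveillance-evasion games with a turn-limited pursuer go back to Dobbie \cite{Dobbie} and to Lewin and Breakwell \cite{LB}.
Braun, Molloy and Shames \cite{BMS} introduced the \emph{prying pedestrian} game, in which the pursuer is agile and the evader is turn-limited.
Their main result is a solution of the game of degree in three parts.\footnote{Statements and numbering from \cite{BMS} refer to its arXiv version.}
Their Theorem~1 gives trajectories that end on the surveillance circle (region (A)), and their Theorem~2 gives trajectories that join the axis behind the evader (region (B)).
Their Theorem~3 treats a remaining region (C), found numerically to be present when the ratio $\mu$ of the pursuer's speed to the evader's exceeds $1/2$.
The derivation uses necessary conditions on the Hamiltonian and the adjoint variables, a switching function, and an auxiliary game.

Most recently, \cite{BCMS} described the solution for $\mu\le1/2$ in terms of turning circles and straight pursuer paths, and \cite{BMBS} computed feedback laws and studied their sample-and-hold versions numerically.
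Both take optimality from \cite{BMS}.
Guarantees against arbitrary opponents have been proved for other surveillance games \cite{Ruiz,RR}, but we know of no such proof for this one.

The main contribution of this paper is a short proof that covers all regions and all $0<\mu<1$ at once.
Two quantities are conserved while the evader turns and the pursuer walks straight, and they give the trajectories without any integration.
Two elementary lemmas show that these trajectories fill the game set without crossing.
One identity for the time-to-go, with a check on the axis and a check on the surveillance circle, then shows that neither player gains by deviating.
This proves the optimality of the trajectories in Theorems~1 and~2 of \cite{BMS}, and it gives the threshold $1/2$ analytically.

We do not prove Theorem~3 of \cite{BMS}, because its trajectories are not optimal in the feedback game.
We prove this, and we obtain the correct solution in region (C).
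For $\mu>1/2$, the axis just ahead of the evader is a focal line, on which the evader must keep turning, and not a universal line on which it drives straight.

The families (A) and (B) and the rule that the evader turns away from the pursuer are due to \cite{BMS}.
Verification by differentiating a candidate value is Isaacs' method \cite{Isaacs}.
Focal lines and their tangential entry condition are classical \cite{Merz,Lewin}, and our treatment of sampled feedback follows Krasovskii and Subbotin \cite{KS}.
No result from these works is assumed in the proofs.

Section~\ref{sec:problem} states the game and Section~\ref{sec:solution} solves it.
Section~\ref{sec:analysis} discusses the singular lines and the correction, and Section~\ref{sec:conclusion} concludes.
Sample-and-hold implementation is treated in the appendix.

\emph{Notation:} The Euclidean norm is $|\cdot|$, and the sign function is set-valued, with $\sign(0)=[-1,1]$.
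We use the orthonormal vectors $e(\phi)=[\cos\phi,\sin\phi]^\top$ and $n(\phi)=[-\sin\phi,\cos\phi]^\top$.
A dot denotes a derivative with respect to time $t$, and a prime a derivative with respect to the angle $\phi$.

\section{Problem Formulation}\label{sec:problem}

The evader has speed $v_e$ and maximum turn rate $\omega_e$.
The pursuer has speed $v_p$ and chooses its heading freely.
We measure time in units of $1/\omega_e$ and length in units of $v_e/\omega_e$.
Two parameters remain: the speed ratio $\mu=v_p/v_e$ and the scaled surveillance radius $\rho>0$.

\subsection{Evader-Centric Coordinate System}

Let $\xi=[x,y]^\top$ be the pursuer's position relative to the evader, with the $y$-axis along the evader's heading and the $x$-axis to its right. Then
\begin{equation}\label{eq:dyn}
\dot x=-yu_e+w_x,\qquad \dot y=xu_e-1+w_y .
\end{equation}
Here $u_e\in[-1,1]$ is the evader's turn rate, negative for left turns, and $w=\mu[\sin u_p,\cos u_p]^\top$ is the velocity of a pursuer with relative heading $u_p$.
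A \emph{motion} is a solution of \eqref{eq:dyn} with measurable inputs $|u_e|\le1$ and $|w|\le\mu$.
We admit $|w|<\mu$ to represent a chattering heading; the appendix shows that the pursuer does not need it.
Reflection in the $y$-axis maps motions to motions. We write
\[
\cS=\{\xi\in\R^2 \mid |\xi|\le\rho\},\qquad \cS_+=\{\xi\in\cS\mid x\ge0\},\qquad T=\inf\{t\ge0\mid \xi(t)\notin\cS\}
\]
for the game set, its right half and the escape time.

\subsection{Games of Kind and Degree}

Along any motion, $\xi^\top\dot\xi=\xi^\top w-y$.
If $\mu\ge1$, the pursuer makes this nonpositive by heading for the evader, and so prevents escape.
If $\mu<1$, the input $u_e=0$ gives $\dot y\le\mu-1$, and the evader escapes.
This settles the game of kind, as in \cite{BMS}, and leaves the following saddle-point (Nash equilibrium) problem.

\begin{problem}[Game of Degree]\label{prob}
Let $0<\mu<1$ and $\rho>0$.
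Find a function $V:\cS\to\R$ and a feedback law for each player such that, for motions starting in $\cS$,
\begin{itemize}
\item $T\le V(\xi(0))$ whenever the evader obeys its law, and
\item $T\ge V(\xi(0))$ whenever the pursuer obeys its law.
\end{itemize}
Each bound must also be attainable, up to an arbitrarily small error, by sample-and-hold play.
\end{problem}

The last requirement ensures that the guarantees can be realized against any opponent, even though the laws are discontinuous. It also makes the \emph{value} $V$ unique.
A motion obeying both laws is called \emph{optimal}, and it satisfies $V(\xi(t))=T-t$.

\section{Game of Degree Solution}\label{sec:solution}

We write down candidate trajectories, show that they fill $\cS_+$, and then verify that they are optimal.

\subsection{Preparatory Results and Definitions}

Suppose that the evader turns left at full rate while the pursuer walks along a fixed straight line.
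In the evader's frame, this means $u_e=-1$ and $w=\mu n(\phi)$ with $\dot\phi=-1$.
We call such a motion an \emph{arc} and use $\phi$ as backward time along it, so that
\begin{equation}\label{eq:arcode}
x'=\mu\sin\phi-y,\qquad y'=1+x-\mu\cos\phi .
\end{equation}
The center $c=[-1,0]^\top$ of the turn is at rest in the plane. Hence
\[
\ell(\xi,\phi)=n(\phi)^\top(\xi-c)+\mu\phi
\qquad\text{and}\qquad
\kappa(\xi,\phi)=e(\phi)^\top(\xi-c)-\mu
\]
are constant along an arc, and the arc with $\ell=s$ and $\kappa=k$ is
\begin{equation}\label{eq:arc}
\xi=c+(\mu+k)\,e(\phi)+(s-\mu\phi)\,n(\phi).
\end{equation}
Its first component, $x=(\mu+k)\cos\phi-1+(\mu\phi-s)\sin\phi$, satisfies
\begin{equation}\label{eq:quot}
\Big(\frac{x}{\sin\phi}\Big)'=\frac{q(\phi)-k}{\sin^2\phi},
\qquad\text{where}\quad q(\phi)=\cos\phi\,(1-\mu\cos\phi).
\end{equation}
Put $a_A=\arccos\mu$ and $a_C=\arccos\min\{1,\frac1{2\mu}\}$.
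Since $q'=\sin\phi\,(2\mu\cos\phi-1)$, the function $q$ increases strictly on $[0,a_C]$ and decreases strictly on $[a_C,\pi]$.

We select the arcs that end, in forward time, at the points $\gamma$ and angles $\phi=a$ listed in Table~\ref{tab}.
In row (A), the pursuer ends on the surveillance circle, heading for the evader.
In row (B), it ends behind the evader, with the same heading.
In row (C), it ends ahead of the evader, with $x'=0$.
Row (C) reduces to the last point of row (B) when $\mu\le1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{llllll}
\toprule
 & end point $\gamma$ & range & $s=\ell(\gamma,a)$ & $k=\kappa(\gamma,a)$ & $s+k\,\dd k/\dd s$\\
\midrule
(A) & $-\rho\, n(a)$ & $0\le a\le a_A$ & $\mu a-\sin a-\rho$ & $\cos a-\mu$ & $\mu a-\rho$\\
(B) & $[0,y_0]^\top$ & $a=0$, $-\rho\le y_0\le0$ & $y_0$ & $1-\mu$ & $y_0$\\
(C) & $[0,\mu\sin a]^\top$ & $0\le a\le a_C$ & $\mu a-\sin a\,(1-\mu\cos a)$ & $q(a)$ & $\mu a$\\
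\bottomrule
\end{tabular}
\caption{End points of the selected arcs.}\label{tab}
\end{table}

The derivative of $(s,k)$ with respect to $a$ is $-(k,\sin a)$ in row (A) and $(2\mu\cos a-1)(\cos a,\sin a)$ in row (C), which gives the last column.
It also shows that $s$ increases strictly as we run through (A) with $a$ decreasing, then (B), then (C).
Let $[s_A,s_C]$ be the range of $s$.
From now on, $\gamma$, $a$ and $k$ are regarded as continuous functions of $s$.
The function $k$ is positive for $s>s_A$, and it is $C^1$ on $(s_A,s_C)$ because $\dd k/\dd s=0$ at the junctions.
The table also gives
\begin{equation}\label{eq:kbounds}
\cos a-\mu\le k\le q(a),\qquad\text{with } k=q(a)\text{ in rows (B) and (C)}.
\end{equation}
Let $\Xi(s,\phi)$ denote the point \eqref{eq:arc} with $k=k(s)$, defined on the compact set
\[
\cD=\{(s,\phi)\mid s_A\le s\le s_C,\ a(s)\le\phi\le\pi\}.
\]

\begin{lemma}[Shape of an Arc]\label{lem:shape}
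For each arc $\Xi(s,\cdot)$ there is $b\in[a,\pi)$ such that $x>0$ on $(a,b)$ and $x<0$ on $(b,\pi]$.
If $b>a$ then $q(b)<k$, and if $s=s_C$ then $b=a$.
On $[a,b]$, the component $y$ is increasing and $|\Xi|^2$ is strictly convex.
\end{lemma}

\begin{proof}
The quotient $x/\sin\phi$ is nonnegative at $\phi=a$ (for $a=0$ its limit is $-s$), and it tends to $-\infty$ as $\phi\to\pi$.
Since $q$ is unimodal and $q(a)\ge k$, equation \eqref{eq:quot} shows that the quotient first increases strictly, possibly over an empty interval, and then decreases with $q<k$.
For $s=s_C$, it starts at zero and $k=\max q$, so it only decreases.
This proves the claims about $b$.
Where $x\ge0$, equation \eqref{eq:arcode} gives $y'>0$ and
\begin{equation}\label{eq:convex}
\tfrac12(|\Xi|^2)'=\mu x\sin\phi+y(1-\mu\cos\phi),\qquad
\tfrac12(|\Xi|^2)''=x+1-2\mu\cos\phi+\mu^2>0,
\end{equation}
which proves the rest.
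\end{proof}

\subsection{Covering of the Game Set}

\begin{lemma}[One Arc through Each Point]\label{lem:cover}
Every $\xi\in\cS_+$ equals $\Xi(s,\phi)$ for exactly one $(s,\phi)\in\cD$.
The functions $s(\xi)$ and $\phi(\xi)$ are continuous on $\cS_+$ and $C^1$ in its interior, and $s(\xi)=s_A$ only for $\xi=\gamma(s_A)$.
\end{lemma}

\begin{proof}
For $s_A<s<s_C$, put $J(s,\phi)=s+k\,\dd k/\dd s-\mu\phi$.
By Table~\ref{tab}, $J<0$ for $\phi>a(s)$, and in row (A) also for $\phi=a(s)$.
For $\xi\in\cS$ and $0\le\phi\le\pi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\ell(\xi,\phi)\ge\mu\phi-\sin\phi-\rho .
\end{equation}
The right side decreases strictly on $[0,a_A]$ to the value $s_A$, and then increases.
Thus $\ell=s_A$ forces $\phi=a_A$ and $\xi=\gamma(s_A)$.

\emph{Existence.} Differentiating \eqref{eq:arc} gives
\begin{equation}\label{eq:diff}
e^\top\dd\Xi=\dd k+(\mu\phi-s)\,\dd\phi,\qquad n^\top\dd\Xi=\dd s+k\,\dd\phi,
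\end{equation}
so $J$ is the Jacobian determinant of $\Xi$.
Let $\Omega$ be the interior of $\cS_+$.
No boundary point of $\cD$ is mapped into $\Omega$: the end points $\gamma$ are not in $\Omega$, the case $s=s_A$ was just treated, and $x\le0$ if $s=s_C$ or $\phi=\pi$.
By the inverse function theorem, $\Xi(\cD)\cap\Omega$ is open.
It is closed in $\Omega$ by compactness, and it is nonempty because the arc with $y_0=-\rho/2$ enters $\Omega$.
Since $\Omega$ is connected, $\Xi(\cD)$ contains $\Omega$, and hence its closure $\cS_+$.

\emph{Uniqueness.} Let $(s_1,\phi_1)$ and $(s_2,\phi_2)$ be distinct preimages of $\xi\in\cS_+$.
Since $s_i=\ell(\xi,\phi_i)$, we may assume $\phi_1<\phi_2$.
Keep $\xi$ fixed and let $\phi$ vary in $(\phi_1,\phi_2)$, noting that $\partial_\phi\ell=-\kappa$ and $\partial_\phi\kappa=\ell-\mu\phi$.
We have $\kappa=|\xi-c|\cos(\phi-\psi)-\mu$ for some $|\psi|<\pi/2$.
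This is nonnegative at $\phi_1$ and $\phi_2$, hence positive in between, so $\ell$ decreases strictly from $s_1$ to $s_2$.
If $\ell$ lies in row (A), then $a(\ell)\le\phi$ by \eqref{eq:cs}.
Otherwise $a(\ell)\le a(s_1)\le\phi_1<\phi$.
In both cases,
\[
\tfrac12\,\partial_\phi\big(\kappa^2-k(\ell)^2\big)=\kappa\,J(\ell,\phi)<0 .
\]
This is impossible, because $\kappa=k(\ell)$ at both $\phi_1$ and $\phi_2$.

The inverse map is continuous by compactness, and it is $C^1$ on $\Omega$ by the inverse function theorem.
\end{proof}

\subsection{Value Function and Optimal Strategies}

For $\xi\in\cS_+$, define
\begin{equation}\label{eq:V}
V(\xi)=\phi(\xi)+\int_{-\rho}^{s(\xi)}\frac{\dd z}{k(z)} .
\end{equation}
Extend $V$ and $\phi$ to $\cS$ as even functions of $x$. Outside $\cS$, put $\phi(\xi)=\phi(\rho\xi/|\xi|)$.

\begin{theorem}\label{thm}
For all $0<\mu<1$ and $\rho>0$, Problem~\ref{prob} is solved by the function \eqref{eq:V} and the laws
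\begin{align}
&u_e\in-\sign(x),\qquad\text{with } |u_e|=1\text{ when } x=0 \text{ and } y>0,\label{eq:E}\\
&w_x\in-\mu\sign(x)\sin\phi(\xi),\qquad w_y=\mu\cos\phi(\xi).\label{eq:P}
\end{align}
Up to reflection, the optimal trajectory from $\xi\in\cS_+$ follows the arc through $\xi$ to its end point $\gamma$.
In case (A), the game ends there.
In cases (B) and (C), the trajectory continues down the $y$-axis to $[0,-\rho]^\top$, with $\dot y=\sqrt{\mu^2-y^2}-1$ for $y>0$ and $\dot y=\mu-1$ for $y\le0$.
\end{theorem}

\begin{proof}
The integral in \eqref{eq:V} equals $-a$ in row (A) and is positive for $s>-\rho$.
So $V$ is continuous and nonnegative, and on $\cS_+$ it vanishes exactly at the end points (A).
The second relation in \eqref{eq:diff} gives
\[
\nabla V=n(\phi)/k
\]
in the interior of $\cS_+$.
The right side is continuous on the convex set $\cS_+$ except at $\gamma(s_A)$, so $V$ is $C^1$ up to the boundary of $\cS_+$ away from that point.
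Put $\sigma=x\cos\phi+y\sin\phi$.
Since $\kappa=k$, we have $\sigma=k+\mu-\cos\phi$, so \eqref{eq:dyn} and \eqref{eq:kbounds} give
\begin{equation}\label{eq:key}
k\,(\dot V+1)=(1+u_e)\,\sigma-\big(\mu-n(\phi)^\top w\big),\qquad \sigma\ge\cos a-\cos\phi\ge0 .
\end{equation}
This holds along any motion, at almost every time at which $\xi\in\cS_+\setminus\{\gamma(s_A)\}$.
Times on the $y$-axis are included, since $\dot x=0$ at almost all of them.
By symmetry, it suffices to consider $x\ge0$ below.

\emph{The evader's guarantee.}
Assume \eqref{eq:E}.
After a reflection if necessary, either $u_e=-1$, or $\xi$ is an end point (B) and $\sigma=0$.
Thus $\dot V\le-1$ by \eqref{eq:key}.
Also $\dot y\le\mu-1$, so $\gamma(s_A)$ and its mirror image are met at most once.
Hence $0\le V(\xi(t))\le V(\xi(0))-t$ while the motion stays in $\cS$, and $T\le V(\xi(0))$.

\emph{The pursuer's guarantee.}
Assume \eqref{eq:P}.
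For $x>0$ we have $w=\mu n(\phi)$, so $\dot V\ge-1$ by \eqref{eq:key}.
At almost every time on the axis,
\begin{equation}\label{eq:axis}
\dot V=\frac{\cos\phi}{k}\,\dot y=-\frac{q(\phi)}{k}\ge-1,
\end{equation}
by \eqref{eq:kbounds} if $\phi=a$ and by Lemma~\ref{lem:shape} if $\phi=b>a$.
So if $T<V(\xi(0))$, the motion leaves $\cS$ at a point $\xi$ with $|\xi|=\rho$ and $V(\xi)>0$.
Under \eqref{eq:P}, the quantity
\begin{equation}\label{eq:radial}
\xi^\top\dot\xi=-\mu|x|\sin\phi-y(1-\mu\cos\phi)
\end{equation}
is a continuous function of $\xi$, so we reach a contradiction if it is negative at that point.
If $\phi=a$, then $\xi=[0,\rho]^\top$ and this is clear.
If $\phi>a$, note that $|\gamma|\le\rho=|\xi|$; in row (C) this holds because $0\le\mu\sin a\le y$ by Lemma~\ref{lem:shape}.
Strict convexity then gives $(|\Xi|^2)'>0$ at $\xi$, which by \eqref{eq:convex} is the required inequality.
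Hence $T\ge V(\xi(0))$.
The sample-and-hold versions of both guarantees are Lemma~\ref{lem:sample} in the appendix.

\emph{Optimal trajectories.}
The arc from $\xi$ to $\gamma$ stays in $\cS_+$, by Lemma~\ref{lem:shape} and $|\gamma|\le\rho$, and it obeys both laws.
So does the stated descent along the axis, where $w=\mu n(a)$, with $u_e=-1$ for $y>0$ and $u_e=0$ for $y\le0$.
Conversely, the two laws force $\dot s=0$ and $\dot\phi=-1$ off the axis.
An optimal motion therefore cannot leave the axis from an end point, where $\phi=a(s)$ is already minimal.
At every other point of the axis, the inequality $q(\phi)<k$ reads $y>\mu\sin\phi$, so the motion leaves the axis at once.
\end{proof}

\subsection{Explicit Trajectories in Regions (A) and (B)}

We now read off the trajectories of \cite[Theorems~1 and~2]{BMS}.
Let $\tau=\phi-a$ be the time to the end point, and put $E(\tau)=[\cos\tau-1,\sin\tau]^\top$.

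\begin{corollary}\label{cor:AB}
Let $0<\mu<1$ and $\rho>0$. The following backward-time trajectories, with $u_e=-1$, are optimal, as are their mirror images.
\begin{itemize}
\item[(A)] For $0<a<\arccos\mu$, and until the trajectory leaves $\cS$,
\begin{equation}\label{eq:A}
\xi=E(\tau)-(\rho+\mu\tau)\,n(a+\tau),\qquad u_p=-a-\tau,\qquad V=\tau,\qquad \nabla V=\frac{n(a+\tau)}{\cos a-\mu}.
\end{equation}
\item[(B)] For $-\rho\le y_0\le0$, and until the trajectory leaves $\cS_+$,
\begin{equation}\label{eq:B}
\xi=E(\tau)+(y_0-\mu\tau)\,n(\tau),\qquad u_p=-\tau,\qquad V=\tau+\frac{\rho+y_0}{1-\mu}.
\end{equation}
\end{itemize}
These two families fill $\cS_+\setminus\{\gamma(s_A)\}$ if and only if $\mu\le1/2$.
\end{corollary}

\begin{proof}
Insert rows (A) and (B) into \eqref{eq:arc} and \eqref{eq:V}.
In case (A), we must also check that the arc leaves $\cS$ before it reaches the axis at $\phi=b$.
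There, $x=0$ gives $(\rho+\mu\tau)\sin b=1-\cos\tau$, and $y\sin b=\sigma=\cos a-\cos b$. Subtracting,
\[
(y-\rho-\mu\tau)\sin b=4\sin\tfrac{\tau}{2}\,\sin\tfrac a2\,\cos\tfrac b2>0,
\]
so $y>\rho$.
The last claim follows from Lemma~\ref{lem:cover}, since $a_C>0$ exactly when $\mu>1/2$.
\end{proof}

\begin{remark}
The points $-\rho n(a)$ with $|a|<\arccos\mu$ form the usable part $\{|\xi|=\rho,\ y<-\mu\rho\}$.
With the terminal bearing $\theta_{\xi_0}=\pi-a$ and the original units, \eqref{eq:A} is \cite[Theorem~1]{BMS}, except that the adjoint vector printed there is $-\nabla V$.
Formula \eqref{eq:B} gives the trajectories and inputs of \cite[Theorem~2]{BMS}.
They are derived there through an auxiliary game, whereas Corollary~\ref{cor:AB} proves their optimality in the original game.
\end{remark}

\section{Analysis of Solution of Game of Degree}\label{sec:analysis}

This section compares Theorem~\ref{thm} with \cite{BMS}. It is not needed for the proof above.

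\subsection{Singular Lines}

Let $y^*=\mu\sin a_C$, so that $y^*=0$ for $\mu\le1/2$ and $y^*=\sqrt{\mu^2-1/4}$ for $\mu>1/2$.
Within $\cS$, the $y$-axis is a universal line for $y<0$ and a dispersal line for $y>y^*$.
The segment $0<y<y^*$ is a focal line: arcs join it tangentially, the evader keeps turning, and the pursuer spends part of its speed on staying directly ahead.
On this segment,
\[
V(0,y)=\frac{\rho}{1-\mu}+\int_0^y\frac{\dd z}{1-\sqrt{\mu^2-z^2}} .
\]
The threshold comes from \eqref{eq:axis}: the constant $k=1-\mu$ of row (B) dominates $q$ exactly when $\mu\le1/2$.

\subsection{The Original Solution in Region (C)}

Theorem~3 of \cite{BMS} fills region (C) by using the trajectories and inputs \eqref{eq:B} with $y_0>0$, and keeping the pieces with $x\ge0$.
On these curves $x/\sin\tau=\mu\tau-\tan(\tau/2)-y_0$.
For $\mu>1/2$ and small $y_0$, they therefore enter the interior of $\cS_+$ near the origin.

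\begin{corollary}\label{cor:C}
Let $1/2<\mu<1$, $y_0>0$ and $0<\tau<\pi$.
Along the trajectory in \eqref{eq:B}, we have $\dot V<-1$ at every interior point of $\cS_+$. Hence these pieces are not optimal for Problem~\ref{prob}.
\end{corollary}

\begin{proof}
The trajectory is an arc with angle $\tau$ and constants $\ell=y_0$ and $\kappa=1-\mu$.
By \eqref{eq:key}, $\dot V\le-1$, with equality only if $\tau=\phi(\xi)$.
In that case $s(\xi)=y_0>0$ and $k(y_0)=1-\mu$.
But $k=q(a)>q(0)=1-\mu$ whenever $s>0$.
\end{proof}

\subsection{Comparison with Turn-Straight Maneuvers}

The need for a correction can also be seen without Theorem~\ref{thm}.
Let the evader turn left for a time $\alpha$ and then drive straight.
In the initial frame, its coordinate along $n(\alpha)$ at time $t\ge\alpha$ is $\sin\alpha+t-\alpha$, while that of the pursuer is at most $n(\alpha)^\top\xi(0)+\mu t$.
Whatever the pursuer does,
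\begin{equation}\label{eq:ol}
T\le\max\Big\{\alpha,\ \frac{\rho+\alpha-\sin\alpha+n(\alpha)^\top\xi(0)}{1-\mu}\Big\}.
\end{equation}
For $\xi(0)=[0,y]^\top$ with $0<y\le\rho$, the choice $\alpha=2\arctan y$ gives
\[
T\le\frac{\rho+2\arctan y-y}{1-\mu}<\frac{\rho+y}{1-\mu}.
\]
The right side is the time that the pursuer achieves against an evader that drives straight.
So no part of the positive $y$-axis is a universal line, contrary to \cite[Remarks~8 and~10]{BMS}.

If $\rho\le1$, then \eqref{eq:ol} with $\alpha=2\arctan\rho$ gives $T\le2\arctan(\rho)/(1-\mu)$ from every point of $\cS_+$.
For $\mu=\rho=1/2$, this bound is about $1.85$, which agrees with the maximal value reported in \cite[Figure~10]{BMS}.
For $\mu=\rho=2/3$, it is below $3.53$, whereas \cite[Figure~11]{BMS} reports $3.73$.

\begin{remark}
In regions (A) and (B), the value is unchanged if the evader must announce its input in advance.
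In (B), the bound \eqref{eq:ol} with $\alpha=\tau$ equals $V$.
In (A), turning for the time $\tau$ takes the evader to $E(\tau)=\xi(0)+(\rho+\mu\tau)n(a+\tau)$, where its speed along $n(a+\tau)$ is $\cos a>\mu$, so again $T\le V$.
We make no claim about the value of that variant in region (C).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For every speed ratio $0<\mu<1$, the prying pedestrian game of degree is solved by the single field of arcs \eqref{eq:arc} with the end points in Table~\ref{tab}.
The proof confirms the solution of \cite{BMS} in regions (A) and (B), and hence everywhere when $\mu\le1/2$.
For $\mu>1/2$, the remaining region is filled by the tributaries of a focal line.

\appendix
\section{Sample-and-Hold Implementation}

At the times $0,\delta,2\delta,\dots$, let the evader choose $u_e=-1$ if $x\ge0$ and $u_e=1$ otherwise.
Likewise, let the pursuer choose $u_p=-\phi(\xi)$ if $x\ge0$ and $u_p=\phi(\xi)$ otherwise.
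Each input is held until the next sample. In particular, the pursuer's speed is exactly $\mu$.

\begin{lemma}\label{lem:sample}
Let $\xi(0)\in\cS$ and $\varepsilon>0$.
For all sufficiently small $\delta$, and against every measurable input of the opponent, the sampled evader achieves $T\le V(\xi(0))+\varepsilon$ and the sampled pursuer achieves $T\ge V(\xi(0))-\varepsilon$.
\end{lemma}

\begin{proof}
For the sampled evader, $xu_e\le O(\delta)$ in $\cS$. Thus $\dot y\le-(1-\mu)/2$ for small $\delta$, and $T$ is uniformly bounded.
Fix $\eta>0$. The strip $|y+\mu\rho|\le\eta$ contains $\gamma(s_A)$, and the sampling intervals that meet it form one block of duration $O(\eta+\delta)$.
By uniform continuity, the change of $V$ over this block, and over the last incomplete interval, tends to zero with $\eta+\delta$.
Consider any other interval. By symmetry, let it start at $\xi\in\cS_+$, and let it end at $\xi+\Delta$.
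Since $\partial_xV\le0$ on $\cS_+$ and $|x+\Delta_x|\ge x+\Delta_x$, we get
\[
V(\xi+\Delta)-V(\xi)\le\nabla V(\xi)^\top\Delta+o(\delta)\le-\delta+o(\delta),
\]
where the last step is \eqref{eq:key} with $u_e=-1$. The errors are uniform for fixed $\eta$.
Summing and using $V\ge0$ proves the first claim, on choosing first $\eta$ and then $\delta$ small.

If the second claim fails, there are sampled motions $\xi_j$ with $\delta_j\to0$ and escape times $T_j\to T_*\le V(\xi(0))-\varepsilon$.
Along a subsequence, the states converge uniformly on $[0,V(\xi(0))]$ and the inputs converge weakly.
The limit $\xi$ is a motion because \eqref{eq:dyn} is affine in the inputs.
It obeys \eqref{eq:P} because $\phi$ is continuous and $\sign(0)=[-1,1]$.
It stays in $\cS$ up to time $T_*$, and $|\xi(T_*)|=\rho$.
By the pursuer's part of the proof of Theorem~\ref{thm}, $V(\xi(T_*))\ge\varepsilon$, and \eqref{eq:radial} is negative at $\xi(T_*)$.
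Sampling changes the right side of \eqref{eq:radial} by $o(1)$.
So, for large $j$, $|\xi_j|$ is decreasing on a fixed neighborhood of $T_*$, which contradicts escape at time $T_j$.
\end{proof}

\end{document}
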